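# Betting on a Box: Sharp Finite-Confidence Tests of Convex Hypotheses for Means of Actively Sampled Bounded Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential tests of the hypothesis that the means of $W$ data streams in $[0,1]$ lie in a closed convex set $R$, when the analyst chooses which stream to observe. Against i.i.d. streams, every level-$\alpha$ test needs $\log(1/\alpha)/D$ observations on average, where $D$ is the nonparametric Chernoff rate. This bound is known to be attainable as $\alpha\to0$. We determine the worst-case additional cost at a fixed $\alpha$, up to a universal constant and an iterated logarithm.

1. For $R\subseteq[\delta,1-\delta]^W$ and $\kappa=\log(e/\delta)$, one sampling rule and one test supermartingale reject every i.i.d. alternative, at every level, in expected time at most
$$D^{-1}\Big(\sqrt{\log(1/\alpha)+2\log\log_2(4\kappa/D)}+C\sqrt{\kappa W}\Big)^2 .$$
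The constant $C$ is universal. It does not depend on the shape of $R$ or on the distributions.
2. If $R$ constrains only $r$ linear functionals of the means, a second test replaces $\kappa W$ by $r$, however many streams there are. Its rate is the Hoeffding rate $2\varepsilon^2$, where $\varepsilon$ is the $\ell_\infty$ distance to $R$.
3. For $\alpha\le1/8$ and $W,r\ge2$, the terms $\sqrt{\kappa W}$ and $\sqrt r$ are necessary in the worst case.

Both tests remain valid when the means drift inside $R$.

## 1. Introduction

Experiments with many arms often ask one question about all of them. Does no treatment beat a benchmark? Is the control the best arm? Is the dose response monotone? Do several weighted averages over strata agree to within a tolerance? Each question asks whether the vector of means lies in a convex set.

Cho, Gan and Kallus (2024) proposed three requirements for tests of such hypotheses:

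- **(a)** finite-sample validity under optional stopping, without a parametric model;
- **(b)** quick rejection of a false hypothesis, whatever the distributions;
- **(c)** tractable computation for joint hypotheses.

Their method, PEAK, bets separately on each stream, averages the capitals, and minimizes the average over the null. They prove validity and power one, but give no sample-size guarantee for several streams. Averaging can be costly. If $W$ equally sampled streams carry equal evidence, the average grows only as fast as one of them.

The benchmark for (b) is the lower bound $\log(1/\alpha)/D$, which goes back to Chernoff (1959). It describes an analyst who already knows where to sample and how to bet. At $\alpha=0.05$ we have $\log(1/\alpha)\approx3$, so the cost of learning these things can dominate. That cost might depend on the number of faces of $R$, on its curvature, or on near-ties between streams. Even estimating all the means to a common accuracy incurs a union bound, and hence a factor $W\log W$.

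We show that none of these costs need be paid. In the worst case over alternatives, an arbitrary convex hypothesis has no larger overhead than a single point, up to a constant factor.

**Contributions.**

1. We introduce *box betting*, which grows a box around the data until it touches $R$. The separating hyperplane determines the sampling distribution. For hypotheses inside $[\delta,1-\delta]^W$ and i.i.d. alternatives, it attains the Chernoff rate with an overhead that is uniform over hypotheses and distributions (Theorem 2).
2. For hypotheses about $r$ linear functionals, we give a test whose sample size does not depend on $W$ (Theorem 3). It attains the Hoeffding rate and has no factor $\log r$.
3. We prove matching worst-case lower bounds (Theorem 4).

Unlike PEAK, these procedures choose the sampling rule, and their sample-size guarantees require this.

**Outline.** Section 2 gives the model and earlier work. Section 3 analyzes a plug-in bet on one stream. Section 4 presents the two tests, and Section 5 gives the lower bounds. Proofs are in the appendix.

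## 2. Problem Formulation and Related Work

In round $t$, the analyst picks a distribution $w_t$ on $[W]$ using the history $\mathcal F_{t-1}$, draws $A_t\sim w_t$, and observes $X_t\in[0,1]$. Let $N_a(t)$ count the pulls of stream $a$ up to time $t$.

We say that the data have *conditional means* $\mu_t\in[0,1]^W$ if $\mu_t$ is $\mathcal F_{t-1}$-measurable and $\mathbb E[X_t\mid\mathcal F_{t-1},A_t]=\mu_{t,A_t}$. The *drifting null* states that $\mu_t\in R$ for all $t$.

In an *i.i.d. instance* $P=(P_1,\dots,P_W)$ with mean vector $\mu$, the $n$th pull of stream $a$ returns $Y_{a,n}\sim P_a$. All these variables are independent.

A *level-$\alpha$ test* is a sampling rule together with a rejection time $\tau$, such that $\mathbb P(\tau<\infty)\le\alpha$ on every i.i.d. instance with $\mu\in R$. Our lower bounds cover all such tests. Our own tests are also valid under the larger drifting null.

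Throughout, $L=\log(1/\alpha)$ and $\mathrm{kl}$ is the Bernoulli relative entropy. The letters $C,c$ denote positive universal constants that may change from line to line.

### 2.1 Testing-by-Betting and the Optimal Growth Rate

A *test supermartingale* is a process $K_t\ge0$ with $K_0=1$ that is a supermartingale under the null. By Ville's inequality,
$$\tau_\alpha=\inf\{t:K_t\ge1/\alpha\}$$
has level $\alpha$.

A *bet at price* $m\in(0,1)$ is a function $1+\lambda(x-m)$ with $\lambda\in\Lambda(m)=[-1/(1-m),1/m]$ (Waudby-Smith and Ramdas, 2024). Its best growth rate under a law $Q$ on $[0,1]$ is
$$
\begin{aligned}
g(Q,m)&=\max_{\lambda\in\Lambda(m)}\mathbb E_Q\log(1+\lambda(X-m))\\
&=\min\{\mathrm{KL}(Q,Q'):Q'\text{ on }[0,1]\text{ has mean }m\}.
\end{aligned}
$$
The equality is due to Honda and Takemura (2010). The function $g(Q,\cdot)$ is convex and is at least $\mathrm{kl}(\mathbb E_QX,\cdot)$, with equality for Bernoulli $Q$. It vanishes only at the mean of $Q$.

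Fix $\delta\in(0,1/2]$ and put $\kappa=\log(e/\delta)$. For a nonempty closed convex $R\subseteq[\delta,1-\delta]^W$, the *Chernoff rate* is
$$
D=\min_{m\in R}\max_a g(P_a,m_a)=\max_w\min_{m\in R}\sum_a w_a\,g(P_a,m_a),\tag{1}
$$
where the second equality is the minimax theorem. If $\mu\notin R$, then $0<D<\kappa$.

We use the standard change-of-measure inequality (Kaufmann, Cappé and Garivier, 2016). Let $P,Q$ be i.i.d. instances, let $\sigma$ be a stopping time with $\mathbb E_P\sigma<\infty$, and let $E\subseteq\{\sigma<\infty\}$ belong to $\mathcal F_\sigma$. Then
$$
\sum_a\mathbb E_P[N_a(\sigma)]\,\mathrm{KL}(P_a,Q_a)\ge\mathrm{kl}(P(E),Q(E)).\tag{2}
$$
Taking $E=\{\tau<\infty\}$ shows that every level-$\alpha$ test satisfies
$$
\sqrt{D\,\mathbb E\tau}\ge\sqrt L.\tag{3}
$$

### 2.2 Active Testing of Means for Multiple Streams

**Asymptotic results.** Garivier and Kaufmann (2016) attain the analogue of (3) as $\alpha\to0$ for parametric best-arm identification. Degenne and Serré (2026) identify the asymptotic constant for general nulls. The closest betting result is that of Sandoval, Waudby-Smith and Jordan (2026), who attain the optimal constant as $\alpha\to0$ for global nulls, which constrain each stream separately. Spertus, Sridhar and Stark (2024) test a weighted mean by minimizing a product of capitals over the null.

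**Finite-confidence results.** Degenne, Koolen and Ménard (2019) treat general hypotheses in exponential families. Their remainder includes a term of order $\sqrt{Wt\log t}/D$ at time $t$, with constants that depend on the model. For sub-Gaussian streams, Tuynman and Degenne (2025) obtain a bound of order $TL+WT\log(WT)$, where $T$ is at least the Gaussian characteristic time. Both results allow nonconvex hypotheses. For convex hypotheses, we obtain the nonparametric rate, leading constant one, and an overhead of optimal order. We know of no earlier result that does so, even for a global null.

**Ideas we build on.** Planning with optimistic divergences comes from Degenne, Koolen and Ménard (2019). Our bonus is modeled on the MOSS index of Audibert and Bubeck (2009), and our second test uses their square-root potential. Choosing a randomized action from a separating hyperplane goes back to Blackwell (1956). Shekhar and Ramdas (2024) turn regret bounds into sequential tests. Median elimination (Even-Dar, Mannor and Mansour, 2006) removes the factor $\log W$ when the goal is to find a nearly largest mean.

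## 3. Bets for a Single Stream of Data

Let $Y_1,\dots,Y_n$ be i.i.d. from a law $P$ on $[0,1]$, and write $g=g(P,\cdot)$.

**Definition 1 (Plug-In Bet).** Let $\hat P$ give mass $1/(n+2)$ to each of $0,1,Y_1,\dots,Y_n$. Put $\hat g=g(\hat P,\cdot)$, and let $\hat\lambda(m)$ attain the maximum defining $\hat g(m)$. The true growth rate of this bet is
$$G(m)=\int\log\big(1+\hat\lambda(m)(x-m)\big)\,dP(x).$$

Because of the two added points, $\hat\lambda(m)$ is unique and lies in the interior of $\Lambda(m)$. It has the sign of $\mathbb E_{\hat P}X-m$. The sublevel sets of $\hat g$ are compact intervals in $(0,1)$.

**Lemma 1 (Accuracy at All Prices).** *Let $\kappa/(2n)\le\gamma\le\kappa$. There is a random variable $\xi\ge0$, determined by $Y_1,\dots,Y_n$, with $\mathbb E\xi^{12}\le C$ and the following property. With $\Delta=\xi\sqrt{\kappa/n}$, almost surely, for all $m\in[\delta,1-\delta]$:*

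*(i) if $\hat g(m)\le\gamma$, then $g(m)\le\hat g(m)+\Delta\sqrt\gamma$;*

*(ii) $G(m)\ge\min\{\hat g(m),\gamma\}-\Delta\sqrt\gamma$.*

The proof is in Appendix A. The error has no factor $\log n$ and needs no lower bound on the variance. Uniformity in $m$ matters because the price of one stream will depend on the data from all the others.

**Remark 1.** We use convexity of $\hat g$, and do not need the capital to be convex in $m$. Proposition 1 of Cho et al. asserts the latter for PEAK, but it fails as stated. With their parameter $c=1/4$ and data $1,0,0,\dots$, the capital is
$$(1-2m)^2\prod_{k=2}^{t-1}\big(1+4m(m-1/k)\big).$$
This equals $1$ at $m=0$ and $0$ at $m=1/2$, yet it tends to infinity at $m=1/4$.

## 4. Testing in the Multi-Stream Setting

Let $R\subseteq[\delta,1-\delta]^W$ be nonempty, closed and convex.

**Definition 2 (Box Betting).** In the first $W$ rounds, pull each stream once and set $e_t=1$. In each round $t>W$, do the following, breaking ties by a fixed measurable rule.

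1. **Estimate.** Let $n_a$ be the largest power of two not exceeding $N_a(t-1)$. Form $\hat g_a$ and $\hat\lambda_a$ from the first $n_a$ observations of stream $a$. With $\bar t=2^{\lceil\log_2t\rceil}$, set
$$b_{t,a}=\sqrt{\frac\kappa{n_a}}\Big(\frac{\bar t}{Wn_a}\Big)^{1/4}.$$

2. **Grow the box.** For $\rho\ge\max_ab_{t,a}$, let
$$B(\rho)=\prod_a\{x:\hat g_a(x)\le(\rho-b_{t,a})^2\}.$$
Let $\rho_t$ be the smallest such $\rho$ for which $B(\rho)$ meets $R$. Choose $m_t\in B(\rho_t)\cap R$ and put $\lambda_{t,a}=\hat\lambda_a(m_{t,a})$.

3. **Choose the design.** If $\rho_t=b_{t,a}$ for some $a$, let $w_t$ be the point mass at that $a$. Otherwise, choose $v\ne0$ with $\langle v,m\rangle\le\langle v,m'\rangle$ for all $m\in R$ and $m'\in B(\rho_t)$. Set $w_{t,a}\propto v_a/\lambda_{t,a}$, with $w_{t,a}=0$ when $v_a=0$.

4. **Bet.** Draw $A_t\sim w_t$ and set $e_t=1+\lambda_{t,A_t}(X_t-m_{t,A_t})$.

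Let $T_j$ be the first time at which every stream has at least $2^j$ observations. The capital is
$$
K_t=\sum_{j\ge0}\frac1{(j+1)(j+2)}\prod_{T_j<s\le t}e_s,
$$
where an empty product equals one.

Evidence is multiplied across streams. The average is only over starting times, and it protects the capital from early, inaccurate bets. The procedure does not depend on $\alpha$.

**Why is there no union bound?** The box need not be accurate in every coordinate. By (1), some fixed distribution $w^*$ satisfies $\sum_aw_a^*g(P_a,m_a)\ge D$ throughout $R$. The box can therefore touch $R$ too early only if the $w^*$-*average* of the estimation errors is large. Errors in the other direction matter only for streams that are being sampled, and sampling corrects them.

### 4.1 Theoretical Guarantees for the Box Capital Process

**Theorem 1 (Correctness).** *Definition 2 is well posed, and $K_t$ is a test supermartingale under the drifting null.*

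**Theorem 2 (Sample Size at Every Level).** *Let $R\subseteq[\delta,1-\delta]^W$ be nonempty, closed and convex. Consider any i.i.d. instance with $\mu\notin R$, and put $\ell=2\log\log_2(4\kappa/D)$. For every $\alpha\in(0,1)$, box betting satisfies*
$$
\boxed{\ \sqrt{D\,\mathbb E\tau_\alpha}\le\sqrt{L+\ell}+C\sqrt{\kappa W}.\ }
$$
*Moreover, for every $t$,*
$$
\mathbb E\log K_t\ge tD-C\sqrt{\kappa W\,tD}-C\kappa W-\ell .
$$

The proofs are in Appendices B.1 and B.2. At every level, the expected sample size is $O((L+\kappa W+\ell)/D)$. Its ratio to the lower bound $L/D$ tends to one whenever $L/(\kappa W+\ell)\to\infty$, even if the hypothesis and the distributions change with $\alpha$.

**Computation.** Step 2 is a one-dimensional search over convex feasibility problems. These are linear programs when $R$ is a polytope. Their inputs change only when some $n_a$ or $\bar t$ doubles, so $t$ rounds require $O(W\log t)$ searches. The stopping rule itself requires no optimization. Our theorems assume that optimization problems are solved exactly.

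**The boundary.** If the means are known to lie in $[\delta,1-\delta]$, intersect $R$ with that cube. Otherwise, one can apply $x\mapsto\delta+(1-2\delta)x$ to the data and to $R$. Theorem 2 then holds with the rate of the transformed problem. Theorem 4 shows that the factor $\kappa$ cannot be removed.

### 4.2 Testing Convex Hypotheses of Low Rank

An audit may involve thousands of strata but only a few weighted averages. We say that $R$ has *rank* $r\ge1$ if
$$R=\{m\in\mathbb R^W:Mm\in S\},$$
where $M$ is an $r\times W$ matrix of rank $r$ and $S$ is closed and convex. Assume that $R$ meets $[0,1]^W$. Every nonempty closed convex subset of the cube has this form with $r=W$.

Discard the streams whose column in $M$ is zero, and let $\mathcal V$ be the row space of $M$. For positive weights $\omega$, define
$$
\|u\|_\omega^2=\sum_a\omega_au_a^2,\qquad s_a(\omega)=\max_{u\in\mathcal V\setminus\{0\}}\frac{u_a^2}{\|u\|_\omega^2}.
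$$
The numbers $\omega_as_a(\omega)$ are the leverage scores, and they sum to $r$. By Lewis's theorem (Lewis, 1978; Cohen and Peng, 2015), there is a positive probability vector $\nu$ such that the weights $1/\nu_a$ have leverage scores $r\nu_a$.

The next lemma adds a little exploration to any proposed design. The result has importance weights whose size is controlled by $r$.

**Lemma 2 (Stable Design).** *For every probability vector $q$ and every $\beta\in(0,1]$, there is a unique positive vector $y$ satisfying*
$$y_a=\max\Big\{q_a,\sqrt{\beta s_a(\omega)/r}\Big\},\qquad\text{where }\omega_a=\sqrt{\nu_a}\,y_a^{-3/2}.$$
*It obeys*
$$
\max_a\frac{s_a(\omega)}{y_a^2}\le\frac r\beta,\qquad\sum_a\frac{s_a(\omega)}{y_a}\le2r,\qquad1\le\|y\|_1\le1+2\beta .
$$

The fixed-point argument follows Cohen and Peng (2015). Related weights appear in Jambulapati et al. (2024).

**Definition 3 (Low-Rank Capital Process).** Let $\mathcal P$ be the set of probability vectors $p=(p^+,p^-)$ on $2W$ points for which $v(p)=p^+-p^-$ lies in $\mathcal V$. Define
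$$
h(v)=\max_{m\in R\cap[0,1]^W}\langle v,m-\tfrac12\mathbf 1\rangle,\qquad\Phi(p)=\sum_a\sqrt{\nu_a}\Big(\sqrt{p_a^+}+\sqrt{p_a^-}\Big).
$$
Set $\beta_t=\sqrt{r/(r+t)}$ and $\eta_t=\beta_t/(24r)$. In round $t$:

1. Let $p_t$ maximize the following function over $\mathcal P$, and put $v_t=v(p_t)$:
$$F_t(p)=\sum_{i<t}\langle\hat u_i,v(p)\rangle-t\,h(v(p))+\Phi(p)/\eta_t .$$
2. Obtain $y_t$ from Lemma 2 with $q=p_t^++p_t^-$ and $\beta=\beta_t$. Draw $A_t$ from $w_t=y_t/\|y_t\|_1$.
3. Set
$$\hat u_{t,a}=\frac{\mathbf 1[A_t=a]\,(X_t-\frac12)}{w_{t,a}},\qquad Z_t=\frac{\langle\hat u_t,v_t\rangle-h(v_t)}{\|y_t\|_1}.$$

With $S_t=\sum_{i\le t}Z_i$, the capital is a mixture in the style of Robbins (1970):
$$
K_t=\int_0^8\frac{\exp(\lambda S_t-\lambda^2t/8)}{\lambda\log^2(8e/\lambda)}\,d\lambda .
$$

**Theorem 3 (No Dependence on the Number of Streams).** *For $R$ of rank $r$, this process is a test supermartingale under the drifting null. Suppose instead that the conditional means equal a fixed $\mu$ with $\varepsilon=\min_{m\in R}\|m-\mu\|_\infty>0$. Then, for every $\alpha\in(0,1)$,*
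$$
\boxed{\ \sqrt{2\varepsilon^2\,\mathbb E\tau_\alpha}\le\sqrt{L+2\log\log(e/\varepsilon)}+C\sqrt r.\ }
$$

The proofs are in Appendices B.3 and B.4. Theorem 3 does not adapt to small variances, but it needs no independence.

**Example 1: The control is best.** The region $\{m:m_1\ge m_a\text{ for all }a\}$ is the best-arm hypothesis of Cho et al. Inside $[\delta,1-\delta]^W$, Theorem 2 rejects it at the optimal nonparametric rate, without knowing which competitor to use.

**Example 2: Subgroup audits.** Suppose that $r$ possibly overlapping subgroup averages should agree to within a tolerance. Theorem 3 detects a violation at distance $\varepsilon$ with $O((r+L+\log\log(e/\varepsilon))/\varepsilon^2)$ observations on average. Most strata may never be sampled.

## 5. Lower Bounds

**Theorem 4 (The Overheads Are Necessary).** *Let $\alpha\le1/8$ and $W\ge2$.*

*(i) For every $\delta\in(0,1/2]$, there is a one-point hypothesis in $[\delta,1-\delta]^W$ for which every level-$\alpha$ test has a Bernoulli alternative with $\ell\le C\kappa$ and*
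$$\sqrt{D\,\mathbb E\tau}\ge\sqrt L+c\sqrt{\kappa W}.$$

*(ii) For $2\le r\le W$ and $0<\varepsilon\le1/10$, there is a hypothesis of rank $r$ for which every level-$\alpha$ test has a Bernoulli alternative at distance $\varepsilon$ with*
$$\sqrt{2\varepsilon^2(1+\varepsilon^2)\,\mathbb E\tau}\ge\sqrt L+c\sqrt r.$$

The proof, in Appendix C, combines (2) with the hidden-arm argument of Auer et al. (2002). Apart from the iterated logarithm, Theorems 2 and 4 show that the best worst-case guarantee is
$$D\,\mathbb E\tau=L+\Theta\big(\sqrt{\kappa WL}+\kappa W\big).$$
An iterated logarithm is unavoidable even for one stream, along some sequence of alternatives approaching the null (Farrell, 1964).

**Remark 2.** Theorem 3 fails without convexity. Take $R=\{m:\min_am_a\le1/2\}$ and let every stream be $\mathrm{Bern}(1/2+\varepsilon)$. By (2), each stream needs $L/\mathrm{kl}(1/2+\varepsilon,1/2)$ observations on average. The quantities $W$ and $L$ then multiply.

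## 6. Conclusions and Future Directions

When the analyst controls the sampling, a convex hypothesis on bounded means can be tested with one supermartingale and the threshold $1/\alpha$. Away from the boundary of the cube, this attains the Chernoff rate with the smallest possible order of worst-case overhead. At the Hoeffding rate, the overhead depends only on the rank.

We have not optimized the constants, which our proofs make large, or evaluated the tests empirically. The lower bounds are worst-case, so particular hypotheses may allow a smaller overhead. Finally, identifying the true cell of a convex partition requires rejecting a union of convex sets. Our theorems do not settle that problem.

# Appendix

## A. Proofs for Section 3

Write $Qf=\int f\,dQ$, and let $P_n$ be the empirical law of $Y_1,\dots,Y_n$. We use the following consequence of van der Vaart and Wellner (1996, Theorems 2.6.7, 2.14.1 and 2.14.5). Let $\mathcal C$ be a pointwise separable VC-subgraph class with universally bounded index and envelope $F$. For $p\ge2$,
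$$
\Big\|\sup_{\phi\in\mathcal C}|(P_n-P)\phi|\Big\|_p\le C_p\big(n^{-1/2}\|F\|_{L^2(P)}+n^{-1+1/p}\|F\|_{L^p(P)}\big).\tag{4}
$$

### A.1 Proof of Lemma 1

Put $s=\sqrt{\kappa\gamma/n}$. The conditions on $\gamma$ give
$$\gamma/n\le\kappa/n\le\sqrt2\,s\le2\gamma .$$
A *log-bet* is the logarithm of a bet at a price in $[\delta,1-\delta]$. Every log-bet is monotone and at most $\kappa$. Define
$$\Psi(u)=e^{-u}-1+u,\qquad J(f)=P\Psi(f),$$
with $\Psi(-\infty)=\infty$.

**Step 1: Moments of log-bets.** Let $p\ge2$ be an integer. For $u\le0$ we have $\Psi(u)\ge|u|^p/p!$. For $u\ge0$ we have $\Psi(u)\ge u^2/(2+u)$. Hence every log-bet satisfies
$$P|f|^p\le C_p\kappa^{p-1}J(f).\tag{5}$$

Now let $f$ be an optimal log-bet for a law $Q$ at price $m$. For $\theta\in(0,1)$, the function $\theta+(1-\theta)e^f$ is also a bet at price $m$. Therefore $Q\log(1+\theta(e^{-f}-1))\le0$. Dividing by $\theta$ and letting $\theta\downarrow0$ gives $Qe^{-f}\le1$ by monotone convergence. Thus
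$$Q\Psi(f)\le g(Q,m).\tag{6}$$

**Step 2: A uniform deviation bound.** For $y\ge\gamma$, let $U(y)$ be the supremum of $|(P_n-P)f|$ over log-bets with $J(f)\le y$.

Let $x_0$ be a median of $P$. Monotonicity gives $|f(x_0)|^p\le2P|f|^p$, so $f(x_0)$ is finite. The centered function has the form
$$f(x)-f(x_0)=\phi_{\lambda'}(x):=\log(1+\lambda'(x-x_0)).$$
By (5), $P|\phi_{\lambda'}|^p\le C_p\kappa^{p-1}y$.

For each sign of $\lambda'$, the positive and negative parts of $\phi_{\lambda'}$ increase pointwise with $|\lambda'|$. We thus obtain four totally ordered classes. Nested subgraphs cannot shatter two points, so (4) applies to each class. Each envelope is an increasing limit of members of its class and obeys the same moment bounds. Since $ny/\kappa\ge1/2$,
$$
\|U(y)\|_p\le C_p\Big(\sqrt{\frac{\kappa y}n}+\frac\kappa n\Big(\frac{ny}\kappa\Big)^{1/p}\Big)\le C_p\sqrt{\frac{\kappa y}n}.
$$

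Set $\zeta_1=s^{-1}\sum_{i\ge0}2^{-3i/4}U(2^i\gamma)$. Then $\|\zeta_1\|_p\le C_p$. For any log-bet with $J(f)<\infty$, choosing the least $i\ge0$ with $J(f)\le2^i\gamma$ gives
$$
|(P_n-P)f|\le2\zeta_1s\,\max\{1,J(f)/\gamma\}^{3/4}.\tag{7}
$$

**Step 3: Comparing $P$ with $\hat P$.** Let $\zeta_2\ge1$ be the supremum of $P(I)/\hat P(I)$ over intervals $I\subseteq[0,1]$ that contain $0$ or $1$.

Represent the sample by applying the quantile function of $P$ to independent uniform variables. Let $U_{(k)}$ be their order statistics, with $U_{(n+1)}=1$. If $I\ni0$ contains exactly $k-1$ observations, then $P(I)\le U_{(k)}$ and $\hat P(I)\ge k/(n+2)$.

For $x\ge6$, the event $(n+2)U_{(k)}>xk$ requires a binomial variable with mean at least $xk/3\ge2k$ to be less than $k$. Its probability is at most $e^{-xk/24}$. Sum over $k$ and treat intervals containing $1$ symmetrically. This gives $\|\zeta_2\|_p\le C_p$.

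Let $\hat f$ be the plug-in log-bet at price $m$. The function $\Psi(\hat f)$ is nonincreasing on $[0,m]$, zero at $m$, and nondecreasing on $[m,1]$. Each of its positive superlevel sets is a disjoint union of at most two intervals of the above kind. Integrating over levels and using (6),
$$J(\hat f)\le\zeta_2\hat P\Psi(\hat f)\le\zeta_2\hat g(m).\tag{8}$$
Put $\zeta=\zeta_1\zeta_2$. Below we fix $m$ and suppress it.

**Step 4: Part (i).** Let $f^*$ be optimal for $P$, and put $S=\max\{0,nP_nf^*\}$. If $S>0$, set $\theta=1/(1+S)$ and consider $f=\log(\theta+(1-\theta)e^{f^*})$. It satisfies $f\ge(1-\theta)f^*$ and $f(0)+f(1)\ge\log\theta$. Hence
$$(n+2)\hat g\ge S-1-\log(1+S)\ge S-1-\sqrt S .$$
In all cases, $\sqrt S\le\sqrt{(n+2)\hat g}+2$. When $\hat g\le\gamma$, this gives $P_nf^*\le\hat g+Cs$.

Let $z=\max\{1,g/\gamma\}$. By (6) and (7),
$$g\le\hat g+Cs+2\zeta sz^{3/4}.$$
Dividing by $\gamma$ yields $z\le C(1+\zeta)z^{3/4}$, so $z^{1/4}\le C(1+\zeta)$. Substituting back gives $g\le\hat g+C(1+\zeta)^4s$.

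**Step 5: Part (ii).** One of $\hat f(0),\hat f(1)$ is nonpositive and the other is at most $\kappa$. Hence $P_n\hat f\ge\hat g-\kappa/n$.

Now let $z=\max\{1,\hat g/\gamma\}$, so that $\hat g=\min\{\hat g,\gamma\}+\gamma(z-1)$. By (7) and (8),
$$
G\ge\min\{\hat g,\gamma\}+s\Big(\frac{z-1}{\sqrt2}-\sqrt2-2\zeta z^{3/4}\Big)\ge\min\{\hat g,\gamma\}-C(1+\zeta)^4s .
$$
The last step minimizes over $z\ge1$. Both parts therefore hold with $\xi=C(1+\zeta)^4$, and $\mathbb E\xi^{12}\le C$ by Cauchy–Schwarz. ∎

## B. Proofs for Section 4

### B.1 Proof of Theorem 1

The value $\rho_t$ equals $\min_{m\in R}\max_a\big(\sqrt{\hat g_a(m_a)}+b_{t,a}\big)$, and compactness gives a minimizer. We show that $w_t$ is well defined and that
$$\sum_aw_{t,a}\lambda_{t,a}(m_a-m_{t,a})\le0\quad\text{for all }m\in R,\tag{9}$$
$$\sqrt{\hat g_a(m_{t,a})}=\rho_t-b_{t,a}\quad\text{whenever }w_{t,a}>0.\tag{10}$$

If $\rho_t=b_{t,a}$ for some $a$, then $\hat g_a(m_{t,a})=0$ and $\lambda_{t,a}=0$. Both claims follow.

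Otherwise, $B(\rho_t)$ has nonempty interior. By convexity of each $\hat g_a$, every interior point lies in a box with smaller $\rho$. The interior therefore misses $R$, and a separating vector $v$ exists.

The point $m_t$ maximizes $\langle v,\cdot\rangle$ on $R$ and minimizes it on the box. If $v_a>0$, then $m_{t,a}$ is the left endpoint of its interval, so $\lambda_{t,a}>0$. If $v_a<0$, it is the right endpoint, so $\lambda_{t,a}<0$. Thus $w_t$ is a probability vector and (10) holds. The vector $(w_{t,a}\lambda_{t,a})_a$ is a positive multiple of $v$, which proves (9).

Under the drifting null, (9) with $m=\mu_t$ gives $\mathbb E[e_t\mid\mathcal F_{t-1}]\le1$. Since $\{T_j<t\}\in\mathcal F_{t-1}$, each product in $K_t$ is a test supermartingale. Their weights sum to one. ∎

### B.2 Proof of Theorem 2

Write $V=\kappa W$, $g_a=g(P_a,\cdot)$, and $G_t=\mathbb E[\log e_t\mid\mathcal F_{t-1},A_t]$. The inequality $\hat Pe^{-\hat f}\le1$ from Step 1 of Appendix A.1 shows that $-\log(t+2)\le\log e_t\le\kappa$. So all sums up to bounded times below are integrable.

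**Lemma 3.** *Let $Z_1,Z_2,\ldots\ge0$ satisfy $\|Z_n\|_3\le\sqrt{u/n}$. For any bounded random integer $N\ge0$, with arbitrary dependence,*
$$\mathbb E\sum_{n\le N}Z_n\le4\sqrt{u\,\mathbb EN}.$$

*Proof.* For $\theta>0$,
$$\mathbb E(Z_n-\theta)_+\le\min\big\{(u/n)^{1/2},(u/n)^{3/2}\theta^{-2}\big\}.$$
The right side decreases in $n$ and has integral $4u/\theta$ over $(0,\infty)$. The expectation in the lemma is therefore at most $\theta\,\mathbb EN+4u/\theta$. Optimize over $\theta$. ∎

**Step 1: Accumulated errors.** Fix $j\ge0$ and $\gamma\in[\kappa2^{-j-1},\kappa]$. For $i\ge j$, let $\xi_{a,i}$ be the variable that Lemma 1 gives at level $\gamma$ for the first $2^i$ observations of stream $a$. For $t>T_j$, put $\Delta_{t,a}=\xi_{a,i}\sqrt{\kappa/2^i}$, where $2^i$ is the current value of $n_a$.

We claim that, for every bounded stopping time $\sigma$ and every fixed $a$,
$$\mathbb E\sum_{T_j<t\le\sigma}(b_{t,A_t}+\Delta_{t,A_t})\le C\sqrt{V\,\mathbb E\sigma},\tag{11}$$
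$$\mathbb E\sum_{T_j<t\le\sigma}(\Delta_{t,a}-b_{t,a})_+\le C\sqrt{V\,\mathbb E\sigma}.\tag{12}$$

Consider (11). If a stream with $n$ observations is pulled at a time $t\le\sigma$, its bonus is at most $2\sqrt\kappa(\sigma/W)^{1/4}n^{-3/4}$. The bonuses therefore sum to at most
$$8\sqrt\kappa\,(\sigma/W)^{1/4}\sum_aN_a(\sigma)^{1/4}\le8\sqrt{V\sigma}.$$
The error attached to the count $n\ge2^j$ of a given stream has $L^3$ norm at most $C\sqrt{\kappa/n}$. By Lemma 3, the errors on the pulls of stream $a$ have expected sum at most $C\sqrt{\kappa\,\mathbb EN_a(\sigma)}$. Cauchy–Schwarz over streams and Jensen's inequality prove (11).

For (12), put $z_i=(t/(W2^i))^{1/4}$. The summand is at most
$$Z_t=\sqrt{V/t}\,\sum_{i\ge j}z_i^2(\xi_{a,i}-z_i)_+ .$$
Since $(\xi-z)_+\le\min\{\xi,\xi^4/z^3\}$ and the $z_i$ form a geometric sequence,
$$\|Z_t\|_3\le C\sqrt{V/t}\,\sum_i\min\{z_i^2,z_i^{-1}\}\le C\sqrt{V/t}.$$
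Lemma 3 proves (12).

**Step 2: Growth in one round.** Let $x=\sqrt\gamma$ and $t>T_j$. By (10) and Lemma 1(ii),
$$G_t\ge\min\{\rho_t-b_{t,A_t},x\}^2-x\Delta_{t,A_t}.$$
The minimum is at least $x-(x-\rho_t)_+-b_{t,A_t}$. Using $y^2\ge2xy-x^2$, we obtain
$$G_t\ge x^2-x\big(2(x-\rho_t)_++2b_{t,A_t}+\Delta_{t,A_t}\big).\tag{13}$$

We also need an upper bound. Let $m^*$ attain the first minimum in (1). The bet on stream $a$, divided by its value at $m_a^*$, is a bet at price $m_a^*$. The growth rate of the original bet is therefore at most
$$g_a(m_a^*)+\log\big(1+\lambda_{t,a}(m_a^*-m_{t,a})\big)\le D+\lambda_{t,a}(m_a^*-m_{t,a}).$$
Averaging over $a\sim w_t$ and using (9) gives
$$\mathbb E[G_t\mid\mathcal F_{t-1}]\le D.\tag{14}$$

**Step 3: Every stream is sampled early enough.** Let $k\ge0$ be the least integer with $2^k>\kappa/(2D)$. Since $D<\kappa$, we have $2^k\le\kappa/D$.

Fix $j<k$ and take $\gamma=x^2=\kappa2^{-j}\ge2D$. If $T_j<t\le T_{j+1}$, some stream has $n_a=2^j$, and $t>W2^j$. Hence $\rho_t\ge b_{t,a}\ge x$.

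Fix a horizon $T$ and put $\sigma_j=T_j\wedge T$. Sum (13) over $T_j<t\le\sigma_{j+1}$, and use (11) and (14):
$$(x^2-D)\,\mathbb E[\sigma_{j+1}-\sigma_j]\le Cx\sqrt{V\,\mathbb E\sigma_{j+1}}.$$
Since $x^2-D\ge x^2/2$, it follows that
$$\sqrt{\mathbb E\sigma_{j+1}}-\sqrt{\mathbb E\sigma_j}\le C\sqrt{W2^j}.$$
Sum over $j<k$, use $T_0=W$, and let $T\to\infty$. This gives
$$\mathbb ET_k\le CW2^k\le CV/D.\tag{15}$$

**Step 4: The box does not touch too early.** Now take $j=k$ and $\gamma=D$. Let $w^*$ attain the maximum over $w$ in (1).

Suppose that $t>T_k$ and $\rho_t<\sqrt D$. For every $a$,
$$\hat g_a(m_{t,a})\le(\rho_t-b_{t,a})^2\le\sqrt D(\rho_t-b_{t,a})\le D .$$
Since $m_t\in R$, Lemma 1(i) gives
$$D\le\sum_aw_a^*g_a(m_{t,a})\le\sqrt D\Big(\rho_t+\sum_aw_a^*(\Delta_{t,a}-b_{t,a})\Big).$$
Therefore, for all $t>T_k$,
$$(\sqrt D-\rho_t)_+\le\sum_aw_a^*(\Delta_{t,a}-b_{t,a})_+ .\tag{16}$$

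**Step 5: Conclusion.** We have $\log((k+1)(k+2))\le\ell$. Keeping only the $k$th term of the capital gives
$$\log K_t\ge\sum_{T_k<s\le t}\log e_s-\ell .$$
Combine (11), (12), (13), (15) and (16). For every bounded stopping time $\sigma$,
$$\mathbb E\log K_\sigma\ge D\,\mathbb E\sigma-C\sqrt{VD\,\mathbb E\sigma}-CV-\ell .$$
Taking $\sigma=t$ proves the growth bound.

For $\sigma=\tau_\alpha\wedge T$, we have $\log K_\sigma\le L+\kappa$, because one round multiplies the capital by at most $e^\kappa$. Thus $y=D\,\mathbb E\sigma$ satisfies
$$y\le L+\ell+CV+C\sqrt{Vy}.$$
This implies $\sqrt y\le\sqrt{L+\ell}+C\sqrt V$. Let $T\to\infty$. ∎

### B.3 Proof of Lemma 2

Let $\mathcal T(y)$ be the right side of the fixed-point equation. It is positive, because no column of $M$ is zero. The map preserves order and satisfies $\mathcal T(\theta y)\le\theta^{3/4}\mathcal T(y)$ for $\theta\ge1$. It is therefore a contraction in the complete metric $\max_a|\log(y_a/y_a')|$. Its unique fixed point satisfies $y\ge q$ and the first bound.

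Let $x_a$ be the columns of $M$. For $I\subseteq[W]$, put $H_I=\sum_{a\in I}\omega_ax_ax_a^\top$. The total leverage of $I$ is
$$
\sum_{a\in I}\omega_as_a(\omega)=\operatorname{tr}\big[H_I(H_I+H_{I^c})^{-1}\big]=r-\operatorname{tr}\big[H_{I^c}(H_I+H_{I^c})^{-1}\big].
$$
These formulas show that it cannot decrease when weights outside $I$ are lowered or weights inside $I$ are raised. It is also unchanged by a common rescaling of the weights.

For $z>0$, take $I=\{a:\sqrt{y_a/\nu_a}>z\}$. Then $\omega_a\le z^{-3}/\nu_a$ on $I$, and $\omega_a\ge z^{-3}/\nu_a$ off $I$. Comparison with the weights $z^{-3}/\nu_a$ gives
$$\sum_{a\in I}\omega_as_a(\omega)\le r\sum_{a\in I}\nu_a .$$
Integrating over $z$ and applying Cauchy–Schwarz,
$$
\sum_a\frac{s_a(\omega)}{y_a}=\sum_a\omega_as_a(\omega)\sqrt{\frac{y_a}{\nu_a}}\le r\sum_a\sqrt{\nu_ay_a}\le r\sqrt{\|y\|_1}.
$$

Whenever $y_a>q_a$, we have $y_a=\beta s_a(\omega)/(ry_a)$. Thus $\|y\|_1\le1+\beta\sqrt{\|y\|_1}$. This forces $\sqrt{\|y\|_1}\le2$, and the remaining two bounds follow. ∎

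### B.4 Proof of Theorem 3

**Step 1: Correctness.** We can write
$$Z_t=\frac{v_{t,A_t}}{y_{t,A_t}}\Big(X_t-\frac12\Big)-\frac{h(v_t)}{\|y_t\|_1}.$$
Since $|v_{t,a}|\le y_{t,a}$, the first term lies in $[-1/2,1/2]$. The second term is predictable and lies in the same interval. In particular, $|Z_t|\le1$.

Under the drifting null, the definition of $h$ gives $\mathbb E[Z_t\mid\mathcal F_{t-1}]\le0$. By Hoeffding's lemma, $\exp(\lambda S_t-\lambda^2t/8)$ is a test supermartingale for each $\lambda\ge0$. The mixing density integrates to one, so $K_t$ is one as well.

**Step 2: Stability.** Fix $t$. Write $y=y_t$, let $\omega$ be its weights, and put $Q=\sqrt{r/\beta_t}$.

The set $\mathcal P$ contains the positive vector $(\nu/2,\nu/2)$, and the square root has infinite slope at zero. Hence $p_t$ is positive. Since $F_t-\Phi/\eta_t$ is concave, first-order optimality gives
$$F_t(p)\le F_t(p_t)-\mathcal B(p)/\eta_t,$$
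where $\mathcal B$ is the Bregman divergence of $-\Phi$:
$$
\mathcal B(p)=\sum_{a,\pm}\sqrt{\nu_a}\,\frac{\Big(\sqrt{p_a^\pm}-\sqrt{p_{t,a}^\pm}\Big)^2}{2\sqrt{p_{t,a}^\pm}}.
$$

Put $u=v(p)-v_t\in\mathcal V$ and $z=\|u\|_\omega$. For each $a$, one of the two signs has $d=|p_a^\pm-p_{t,a}^\pm|\ge|u_a|/2$. For that sign, $p_{t,a}^\pm\le y_a$ implies
$$\Big(\sqrt{p_a^\pm}-\sqrt{p_{t,a}^\pm}\Big)^2\ge\frac{d^2}{2(2y_a+d)}\ge\frac{u_a^2}{4(4y_a+|u_a|)}.$$
Lemma 2 gives $|u_a|\le\sqrt{s_a(\omega)}\,z\le Qy_az$. Consequently,
$$\mathcal B(p)\ge\frac{z^2}{8(4+Qz)}.$$

Also, $\langle\hat u_t,u\rangle\le\chi_tz$, where
$$\chi_t=\frac{\|y\|_1\sqrt{s_{A_t}(\omega)}}{2y_{A_t}}.$$
By Lemma 2, $\chi_t\le3Q/2$ and $\mathbb E[\chi_t^2\mid\mathcal F_{t-1}]\le2r$.

Our choice of $\eta_t$ gives $8\eta_t\chi_tQ\le1/2$. So $\langle\hat u_t,u\rangle-\mathcal B(p)/\eta_t$ can be positive only if $z<32\eta_t\chi_t+z/2$, that is, only if $z<64\eta_t\chi_t$. It follows that
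$$
\Gamma_t:=\max_{p\in\mathcal P}\{F_t(p)+\langle\hat u_t,v(p)\rangle\}\le F_t(p_t)+\langle\hat u_t,v_t\rangle+64\eta_t\chi_t^2.\tag{17}
$$

**Step 3: Drift under the alternative.** Set $\Gamma_0=0$ and $1/\eta_0=0$. Since $0\le\Phi\le\sqrt2$,
$$F_t(p_t)\le\Gamma_{t-1}-h(v_t)+\sqrt2\,(1/\eta_t-1/\eta_{t-1}).$$
Moreover, $\langle\hat u_t,v_t\rangle-h(v_t)=\|y_t\|_1Z_t\le Z_t+2\beta_t$. Telescoping (17) yields
$$\Gamma_t\le S_t+\sum_{i\le t}(2\beta_i+64\eta_i\chi_i^2)+\sqrt2/\eta_t .$$

Separate $R$ from the open $\ell_\infty$ ball of radius $\varepsilon$ around $\mu$. This gives $v^*$ with $\|v^*\|_1=1$ and $\langle v^*,\mu-m\rangle\ge\varepsilon$ on $R$. Since $R$ is invariant under translation by $\ker M$, we have $v^*\in\mathcal V$. Its positive and negative parts form a point of $\mathcal P$. Therefore
$$\Gamma_t\ge\sum_{i\le t}\big(\langle\hat u_i,v^*\rangle-h(v^*)\big),$$
and each summand has conditional mean at least $\varepsilon$.

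The conditional mean of $64\eta_i\chi_i^2$ is at most $6\beta_i$, and $\sum_{i\le t}\beta_i\le2\sqrt{r(r+t)}$. For $\sigma=\tau_\alpha\wedge T$ and $n=\mathbb E\sigma$, optional stopping and Jensen's inequality give
$$\varepsilon n\le\mathbb ES_\sigma+50\sqrt{r(r+n)}.\tag{18}$$

**Step 4: The rejection boundary.** Suppose that $z=S_t/\sqrt t\ge1$. Restrict the mixture to $[4z/\sqrt t,(4z+1)/\sqrt t]$, which lies in $(0,5]$ because $S_t\le t$. Then
$$K_t\ge\frac{e^{2z^2-1/8}}{5z\log^2(2e\sqrt t)}\ge\frac{e^{2(z-1)^2}}{\log^2(2e\sqrt t)}.$$
Put $\psi(t)=2\log\log(2e\sqrt t)$, which is increasing and concave for $t\ge1$. Before rejection, we therefore have
$$S_t\le\sqrt t+\sqrt{t(L+\psi(t))/2}.$$
The final increment is at most one. By Cauchy–Schwarz and Jensen's inequality,
$$\mathbb ES_\sigma\le1+\sqrt n+\sqrt{n(L+\psi(n))/2}.\tag{19}$$

Let $x=\varepsilon\sqrt{2n}$, and note that $\varepsilon\le1$. If $n\le r$, then $x\le\sqrt{2r}$. Otherwise, (18) and (19) give
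$$x\le\sqrt{L+\psi(n)}+C\sqrt r .$$
Since $\log(2e\sqrt n)=\log(e/\varepsilon)+\log(\sqrt2x)\le(1+x)\log(e/\varepsilon)$, we have
$$\psi(n)\le2\log\log(e/\varepsilon)+2x .$$
Solving the resulting quadratic inequality gives $x\le\sqrt{L+2\log\log(e/\varepsilon)}+C\sqrt r$. Let $T\to\infty$. ∎

## C. Proofs for Section 5

### C.1 Proof of Theorem 4

**Step 1: A hidden stream.** Let $2\le r\le W$ and $R=\{m:m_1=\dots=m_r=m_0\}$. For $0<m_0<q<1$, put
$$d=\mathrm{kl}(q,m_0),\qquad\chi=\frac{(q-m_0)^2}{q(1-q)},\qquad U=\frac{rd}\chi .$$
Assume that $\chi\le1/16$. Define
$$\theta=\min\{1,\sqrt{U/L}\},\qquad p=q-\theta(q-m_0),\qquad T=\Big\lfloor\frac r{32\theta^2\chi}\Big\rfloor .$$
The quantity inside the floor is at least one, so $T\ge r/(64\theta^2\chi)$. Convexity gives $d_0:=\mathrm{kl}(p,m_0)\le(1-\theta)d$, and hence $Td_0\le L/32$. Also, $\mathrm{kl}(p,q)\le\theta^2\chi$.

Under $Q^0$, let the first $r$ streams be $\mathrm{Bern}(p)$. Under $Q^a$, for $a\le r$, change stream $a$ to $\mathrm{Bern}(q)$. The reference null has its first $r$ streams equal to $\mathrm{Bern}(m_0)$. Any other streams are $\mathrm{Bern}(1/2)$ in all these instances. Let sampling continue arbitrarily after $\tau$.

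Apply (2) at time $T$ to $Q^0$ and the reference null. Since $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$ and $L\ge3\log2$,
$$Q^0(\tau\le T)\le\frac{Td_0+\log2}L\le\frac12 .$$

Let $E_a=\{\tau>T,\ N_a(T)\le T/2\}$. At most one stream has more than $T/2$ pulls, so $r^{-1}\sum_{a\le r}Q^0(E_a)\ge1/4$. The chain rule, Pinsker's inequality and Jensen's inequality give
$$\frac1r\sum_{a\le r}|Q^a(E_a)-Q^0(E_a)|\le\sqrt{\frac{T\theta^2\chi}{2r}}\le\frac18 .$$
Thus some $a$ has $Q^a(E_a)\ge1/8$. For this $a$, we get $\mathbb E^a\sum_{b\ne a}N_b(\tau)\ge T/16$.

We may assume that $\mathbb E^a\tau<\infty$. Applying (2) to $Q^a$ and the reference null,
$$L\le d\,\mathbb E^aN_a(\tau)+d_0\,\mathbb E^a\sum_{b\ne a}N_b(\tau)\le d\,\mathbb E^a\tau-\frac{\theta dT}{16}.$$
Consequently,
$$d\,\mathbb E^a\tau\ge L+\frac{\max\{U,\sqrt{UL}\}}{1024}\ge\big(\sqrt L+c\sqrt U\big)^2.\tag{20}$$

**Step 2: Part (ii).** Take $m_0=1/2$ and $q=1/2+\varepsilon$. For $\varepsilon\le1/10$, we have $\chi\le\varepsilon^2/0.24\le1/16$ and $2\varepsilon^2\le d\le2\varepsilon^2(1+\varepsilon^2)$. Hence $U\ge0.48\,r$. The instance $Q^a$ is at distance $\varepsilon$ from $R$, so (20) proves the claim.

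**Step 3: Part (i).** Take $r=W$. Then $R$ is a single point, and the Chernoff rate of $Q^a$ is $D=d$.

If $\delta>2^{-10}$, then $\kappa\le8$. Use the construction of Step 2 with $\varepsilon=1/10$. It has $U\ge c\kappa W$ and $\ell\le C$.

If $\delta\le2^{-10}$, take $m_0=\delta$ and $q=\sqrt\delta$. Then
$$\chi\le\frac q{1-q}\le\frac1{31},\qquad d\ge q\log(q/\delta)-q=\frac{q(\kappa-3)}2 .$$
Therefore $U\ge\kappa W/4$ and $\kappa/D\le4/\sqrt\delta$. The latter bound gives $\ell\le C\kappa$, and (20) completes the proof. ∎
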